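\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Random Toeplitz matrices give expanders of large constant degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Choose $d$ independent random invertible $k\times k$ Toeplitz matrices over $\F_q$, and join each of the $n=q^k-1$ non-zero vectors to its images. Caillat-Grenier proposed these graphs as expanders that need only $O(d\log n)$ random bits, and observed numerically that they are close to Ramanujan. The available bound on their second eigenvalue is trivial unless $d$ is at least of order $\log n$.

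We remove the dependence on $n$. For all $k$ and all $d\le n$, the expected normalized second eigenvalue is at most $C_q\,d^{-\delta}$, where $\delta>0$ is absolute and $C_q$ depends only on the field. For a fixed field and every fixed $d$ above an absolute constant, the graph is an expander with probability tending to one. The same holds for the bipartite and biregular versions. Our exponent $\delta$ is very small, and the near-Ramanujan bound remains open.
\end{abstract}

\section{Introduction}

An expander is a sparse graph whose normalized second eigenvalue $\mu_2$ is bounded away from $1$ in absolute value; see the survey \cite{HLW}. The simplest way to get one is to take a few random permutations of the $n$ vertices \cite{BS}. By Friedman's theorem \cite{Fr}, the result is even nearly optimal. It costs about $n\log n$ random bits, which is too much when the graph is too large to be stored. Explicit expanders need no randomness and can also be optimal or nearly so \cite{LPS,MOP}, but they rest on much more structure. It is therefore natural to ask how far the permutations can be restricted before a plain random choice stops working.

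One can first restrict to linear permutations of the non-zero vectors of $\F_q^k$, which cost $O(\log^2 n)$ bits each. Eberhard and Jezernik \cite[Theorem 1.3]{EJ} proved that $q^{C}$ uniformly random invertible matrices give an expander with high probability. Caillat-Grenier \cite{CG} went one step further and used Toeplitz matrices. These cost $O(\log n)$ bits each, about as much as the names of two vertices. In his experiments the graphs remain close to the Ramanujan threshold, and he singles out this model as a direction for future research. The bound stated for it in \cite[Proposition 1]{CG} is
\[
\E|\mu_2|\le e\sqrt{\ln n/d},
\]
in the spirit of the Alon--Roichman theorem \cite{AR,Sa}. To our knowledge, no spectral gap was known for $d=o(\log n)$.

The proofs in \cite{BS,EJ,CG} follow a walk and reveal the generators only as they are needed, so that most steps are still random. This fails for Toeplitz matrices. Such a matrix is essentially determined by its values on two typical vectors, so the randomness is used up after $O(d)$ steps, while the trace method needs about $\log n$ steps. Moreover, invertible Toeplitz matrices do not form a group.

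We prove that the model works nevertheless. Over a fixed field, $\E|\mu_2|=O(d^{-\delta})$ uniformly in $k$ and $d\le n$ (Theorem~\ref{th:main}). Instead of following one vector, we compare two tuples of generators that differ by a matrix of small rank. We show that a typical long word of a special form takes values at the two tuples whose difference has rank proportional to $k$. Such a word cannot have many fixed vectors at both tuples. This implies that the graph has at most $n^{1-\Omega(1)}$ large eigenvalues, and a second argument removes them.

\paragraph{\textbf{Paper content.}} Section~\ref{s:models} defines the models and collects the linear algebra that we need. Section~\ref{s:bounds} states the main bound (Subsection~\ref{s:main}) and three intermediate results (Subsection~\ref{s:steps}). The proofs follow in Subsections~\ref{s:p1}--\ref{s:pt}, where we also credit the techniques that we borrow. Section~\ref{s:final} lists what remains open.

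\section{Models for random graphs}\label{s:models}

Throughout, $q$ is a prime power, $\F=\F_q$, $V=\F^k$, $N=q^k$ and $n=N-1$.

\subsection{Graphs from Toeplitz matrices}

A matrix $(a_{i-j})_{0\le i,j<k}$ is called \emph{Toeplitz}. Exactly a fraction $1-1/q$ of the $q^{2k-1}$ Toeplitz matrices are invertible \cite{KL}. Hence conditioning one random Toeplitz matrix to be invertible multiplies probabilities by at most $2$.

\begin{definition}[Toeplitz model]
Let $T_1,\dots,T_d$ be independent and uniform among the invertible Toeplitz matrices. The Toeplitz graph is the $2d$-regular multigraph on $V\setminus\{0\}$ with an edge $\{x,T_ix\}$ for every $x$ and $i$.
\end{definition}

For $T\in GL(V)$, let $U_T$ be the permutation matrix on $\mathbb R^V$ that sends the basis vector $x$ to $Tx$. Let $H$ be the space of functions that vanish at $0$ and have sum zero. We set
\[
A=\frac1d\sum_{i=1}^d U_{T_i},\qquad \lambda=\big\|A|_H\big\| .
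\]
The normalized adjacency matrix is $(A+A^*)/2$ restricted to the non-zero vectors. Its second largest eigenvalue in absolute value therefore satisfies $|\mu_2|\le\lambda$.

\subsection{Bipartite graphs}

The $d$-regular bipartite model has two copies of $V\setminus\{0\}$, with $x$ on the left joined to each $T_ix$ on the right. As in \cite{CG}, one gets a biregular graph by merging the right vertices into groups of equal size. For these graphs, $\mu_2$ denotes the second singular value of the biadjacency matrix divided by the first. Before merging, $\mu_2=\lambda$. Merging restricts $A^*$ to the functions that are constant on the groups, so $\mu_2\le\lambda$ for every choice of groups (compare \cite[Proposition 2]{CG}). It thus suffices to bound $\lambda$.

\subsection{Toeplitz matrices and polynomials}

Let $B_D$ be the space of polynomials in $\F[t]$ of degree less than $D$. We identify $V$ with $B_k$. Let $Z$ be multiplication by $t$ modulo $t^k$, and let $\langle x,y\rangle$ be the coefficient of $t^{k-1}$ in $xy$. A matrix $T$ is Toeplitz exactly when
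\begin{equation}\label{e:symbol}
\langle y,Tx\rangle=\sigma(xy)\qquad(x,y\in V)
\end{equation}
for a linear form $\sigma$ on $B_{2k-1}$. Write $M^\dagger$ for the adjoint with respect to $\langle\cdot,\cdot\rangle$. Toeplitz matrices, including $Z$, are self-adjoint, so $\dagger$ reverses words in them.

Write $x\otimes y$ for the map $z\mapsto\langle y,z\rangle x$. For $0\le j<k$, the matrix
\[
C_j=\sum_{a+b=j}t^a\otimes t^b
\]
is Toeplitz. It is a single diagonal, of length $j+1$, counted from the upper right corner. Comparing entries shows that for $T=(a_{i-j})$ and $u_T=\sum_{i=1}^{k-1}a_{i-k}t^i$,
\begin{equation}\label{e:disp}
[T,Z]=TZ-ZT=1\otimes u_T-u_T\otimes 1 .
\end{equation}
This is the displacement structure of \cite{KKM}. We measure the linear dependence of a family of subspaces, and of a family of vectors, by
\begin{align*}
\kappa\big((X_a)_a\big)&=\textstyle\sum_a\dim X_a-\dim\sum_aX_a,\\
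\df_D\big((x_a)_a\big)&=\textstyle\dim\{(v_a)_a:\ v_a\in B_D,\ \sum_av_a(Z)x_a=0\}.
\end{align*}
Fix a non-trivial additive character $\psi$ of $\F$.

\begin{lemma}\label{l:basic}
\begin{enumerate}
\item[(a)] Let $M$ be a product of $\ell$ Toeplitz matrices and inverses of such matrices. The column spaces of all $[M,v(Z)]$ with $v\in B_D$ lie in one space of dimension at most $2\ell D$. The same holds for the row spaces.
\item[(b)] Let $M_{ab}\in X_a\otimes Y_b$, and let $g_a,h_b$ be invertible. With $(M_{ab})$ denoting the block matrix,
\[
\rank\sum_{a,b}g_aM_{ab}h_b\ge\rank(M_{ab})-\kappa\big((g_aX_a)_a\big)-\kappa\big((h_b^\dagger Y_b)_b\big).
\]
\item[(c)] For independent uniform $u,y\in V$, we have $q^{-\rank M}=\Prob(Mu=0)=\E\,\psi(\langle y,Mu\rangle)$.
\item[(d)] Let $I\subset\mathcal A\times\mathcal B$ be a bipartite graph of maximum degree at most $\Delta$. View $c\in B_D^I$ as an $\mathcal A\times\mathcal B$ matrix that vanishes outside $I$, and let $\rk c$ be its rank over $\F(t)$. Then $\sum_cq^{-2\Delta D\rk c}\le2^{|\mathcal A|+|\mathcal B|}$.
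\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{e:disp}, $\rank[M,Z]\le2\ell$. Now use $[M,Z^j]=\sum_{i<j}Z^i[M,Z]Z^{j-1-i}$.

(b) The sum is the image of $(M_{ab})\in(\bigoplus X_a)\otimes(\bigoplus Y_b)$ under two linear maps whose kernels have the indicated dimensions.

(c) This is the orthogonality of characters.

(d) A matrix of rank $\rho$ is determined by the position of a non-singular $\rho\times\rho$ submatrix and by the rows and columns through it. For each position there are at most $q^{2\Delta D\rho}$ choices.
\qed\end{proof}

The next lemma is a form of the classical description of inverse Toeplitz matrices as Bezoutians \cite{HR}.

\begin{lemma}\label{l:bez}
Let $T$ be an invertible Toeplitz matrix. Put $x=T^{-1}1$, $y=T^{-1}u_T$ and $f=t^k-y$. Write $T^{-1}=\sum\Gamma_{ij}\,t^i\otimes t^j$ and $\Gamma(s,t)=\sum\Gamma_{ij}s^it^j$. Then
\begin{equation}\label{e:bez}
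(t-s)\Gamma(s,t)=x(s)f(t)-f(s)x(t).
\end{equation}
The polynomials $x$ and $f$ are coprime, the map $T\mapsto(x,y)$ is injective, and for $m\le k$,
\[
T^{-1}B_m\subset\{v(Z)x+v'(Z)y:\ v,v'\in B_m\}.
\]
\end{lemma}

\begin{proof}
By \eqref{e:disp}, $[T^{-1},Z]=y\otimes x-x\otimes y$. The last row and the last column of $\Gamma$ are both $x$. Hence the polynomial of $[T^{-1},Z]$ is $(t-s)\Gamma-t^kx(s)+s^kx(t)$. This gives \eqref{e:bez} and the injectivity. A common root $\zeta$ of $x$ and $f$ would give $\Gamma(\zeta,t)=0$, although the matrix $(\Gamma_{ij})$ is invertible. The inclusion follows from $T^{-1}t^j=Z^jx+[T^{-1},Z^j]1$ and the expansion of the commutator used in Lemma~\ref{l:basic}(a).
\qed\end{proof}

\section{Spectral bounds}\label{s:bounds}

\subsection{Spectral bound for graphs from Toeplitz matrices}\label{s:main}

\begin{theorem}\label{th:main}
There are absolute constants $\delta>0$ and $d_0$, and for every prime power $q$ a constant $C_q$, such that for all $k\ge1$ and $1\le d\le q^k-1$,
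\[
\E\lambda\le C_q\,d^{-\delta}.
\]
If moreover $d\ge d_0$, then $\Prob(\lambda>d^{-\delta})\le C_q\,k^{-\delta}$.
\end{theorem}

\begin{corollary}
Fix $q$ and $d\ge d_0$. With probability tending to $1$ as $k\to\infty$, the Toeplitz graph, its bipartite version and all its biregular versions satisfy $|\mu_2|\le d^{-\delta}$.
\end{corollary}

\begin{remark}
Some upper bound on $d$ is necessary. For $q=k=2$, the invertible Toeplitz matrices act on the three vertices as the identity and the three transpositions, so $|\mu_2|\to1/4$ as $d\to\infty$. More generally, $Tx$ is not exactly uniform for $k\ge2$, because $q^k-1$ does not divide $(q-1)q^{2k-2}$. The Toeplitz case of \cite[Proposition 1]{CG} assumes this uniformity and so needs an error term. We do not use it.
\end{remark}

\subsection{Bounds for words of a special form}\label{s:steps}

From here to the end of Subsection~\ref{s:p3} we assume that
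\[
d_1\le d\le k^{1/100},\qquad k\ge k_0(q),
\]
where $d_1$ is a large absolute constant and $k_0(q)$ is large. Asymptotic notation refers to $k\to\infty$ and is uniform in everything except $q$. Let $r$ be the least odd integer with $d^r\ge k^4$, so that $400\le r=O(\log k)$ and $d^r\le k^5$. Put
\[
\varepsilon=2^{-89},\qquad m=8\lceil160\log_qk\rceil,\qquad p=\lfloor\varepsilon k/(2m)\rfloor .
\]
We treat $T_1,\dots,T_d$ both as matrices and as \emph{letters} that generate a free group.

Fix a set of $d'\ge d/28$ letters, called the \emph{base letters}. A \emph{layer} is an element of the free group of the form
\[
T_{i_1}^{-1}T_{i_2}T_{i_3}^{-1}\cdots T_{i_r}^{-1}
\]
in the base letters. Let $\Omega$ be the set of layers, and let $\pi$ be the law of a layer whose letters are independent and uniform. Both are invariant under $\dagger$, and
\begin{equation}\label{e:atoms}
|\Omega|\le k^5,\qquad \max_w\pi(w)\le2^r(d')^{-r/2}\le d^{-r/4}\le1/k .
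\end{equation}
Indeed, a walk in a tree that ends at $w$ moves towards $w$ in at least half of its steps, and each such step can be made in at most one way.

Given distinct non-base letters $S_1,\dots,S_5$, an \emph{address} is a random word
\[
g=w_1S_1w_2\cdot S_2S_3^{-1}S_4\cdot w_3S_5w_4,\qquad (w_1,\dots,w_4)\sim\pi^4 .
\]
The reversed word $g^\dagger$ is an address for the letters $S_5,\dots,S_1$. Our first proposition says that an address moves a certain small subspace away from every subspace of dimension up to $\varepsilon k$. This is a variant of the subspace design property of \cite{GX}.

\begin{proposition}\label{p:design}
Let $S_1,\dots,S_5,T$ be distinct non-base letters, and let $h$ be a word of length at most $5r$ that does not involve $T$. With probability at least $1-q^{-k^{1/4}}$ over the matrices, every subspace $W\subset V$ of dimension at most $\varepsilon k$ satisfies
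\[
\Prob_g\big(\dim(ghT^{-1}B_m\cap W)>m/8\big)\le k^{-1/50}.
\]
\end{proposition}

Now fix $13$ distinct non-base letters, called \emph{marked}: five for an address $g$, five for an independent address $g'$, and three more, $R_0,R_1,R_2$. A \emph{block} is the random word
\[
b=g\,R_1R_0^{-1}R_2\,g' .
\]
It has length $8r+13\le9r$, and its exponents alternate, starting with $-1$. For a real square matrix $X$, let $\tr X$ be the trace divided by the dimension, and let $\|X\|_a=(\tr|X|^a)^{1/a}$.

\begin{proposition}\label{p:block}
The matrix $M=\E_bU_b$ satisfies $\E\|M\|_{2p}\le2k^{-1/1000}$.
\end{proposition}

The last proposition no longer refers to base or marked letters. Put $\eta=10^{-6}$ and $\gamma=\eta\varepsilon/1000$.

\begin{proposition}\label{p:few}
With probability at least $1-k^{-1/2000}$, the matrix $A$ has at most $N^{1-\gamma}$ singular values larger than $d^{-\eta/2}$.
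\end{proposition}

\subsection{Proof of Proposition~\ref{p:design}}\label{s:p1}

There are too many subspaces $W$ for a union bound. We use instead a union bound over families of about $k/\log k$ addresses, which requires a failure probability $q^{-\Omega(k)}$ for each family. We get there in three stages: single layers, the words $w_1S_1w_2$, and full addresses. The sizes of the families are governed by
\[
\Delta_0=\lfloor k^{0.28}\rfloor,\quad\Delta_1=\lfloor k^{0.25}\rfloor,\quad
\Delta_2=\Big\lfloor\frac{2^{-67}k}{\Delta_0\Delta_1m}\Big\rfloor .
\]
We also put
\[
\Sigma=\Delta_0\Delta_1\Delta_2m=(2^{-67}+o(1))k,\qquad D=8\Delta_2m .
\]

\paragraph{Single layers.}

\begin{lemma}\label{l:lattice}
With probability at least $1-q^{-k^{0.29}}$ over the base matrices, every non-empty $\mathcal A\subset\Omega$ with $|\mathcal A|\le\Delta_0$ and every $L\le k/|\mathcal A|$ satisfy
\[
\kappa\big((wB_L)_{w\in\mathcal A}\big)\le k^{0.9}.
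\]
\end{lemma}

We turn this into a question about lattices. Step 2 below uses the symmetry argument behind the submodularity lemma of Aka, Breuillard, Rosenzweig and de Saxc\'e \cite{ABRS}. Step 3 is the non-divergence argument of Kleinbock and Margulis \cite{KM}; see \cite{Gh} for positive characteristic. We include it because the dimension of our lattices grows with $k$.

\begin{proof}
Fix $\mathcal A$ and $L$, and fix an expression of length $r$ for each $w\in\mathcal A$. For odd $j\le r$, introduce unknowns $x_{w,j}\in V$. With $i_1,\dots,i_r$ the letters of $w$, and $i_*$ any fixed base letter, put
\begin{gather*}
e_{w,j}=T_{i_j}x_{w,j}-T_{i_{j+1}}x_{w,j+2}\quad(j<r),\\
e_{w,r}=T_{i_r}x_{w,r},\qquad e_*=T_{i_*}\sum_wx_{w,1}.
\end{gather*}
Call the expressions $e_{w,r}$ \emph{terminal}. Consider the system which says that the terminal expressions lie in $B_L$ and that the others vanish. When the $T_i$ are invertible, it forces $x_{w,1}=we_{w,r}$, and its solution space has dimension $\kappa((wB_L)_w)$.

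We first bound the dimension of the solution space for uniform Toeplitz matrices that need not be invertible. Let there be $n_1$ unknowns and $n_2$ expressions, so that $\nu=n_1+n_2\le k^{0.29}$. Write $e=(\sum_i\Lambda_i\otimes T_i)x$ with $n_2\times n_1$ matrices $\Lambda_i$ over $\F$, and put $\Lambda(\xi)=\sum_i\xi_i\Lambda_i$.

\smallskip\noindent\emph{Step 1: a lattice.}
Give $\F((1/t))$ the absolute value with $|t|=q$, and use the sup norm on vectors. Let $\mathcal O=\F[[1/t]]$ and let $\alpha\in\mathcal O^d$ be uniform. Define $T_i$ by \eqref{e:symbol}, where $\sigma_i(z)$ is the coefficient of $t^{-1}$ in $\alpha_iz$. These Toeplitz matrices are independent and uniform.

Assign the weight $-k$ to each unknown, $k-L$ to each terminal expression, and $k$ to each other expression. Let $\mathsf D$ be the diagonal matrix with entries $t^{\text{weight}}$, and let $u_\xi(x,z)=(x,z+\Lambda(\xi)x)$. The orthogonal complement of $B_L$ is $B_{k-L}$. So the condition on an expression of weight $a$ is that the corresponding entry of $\Lambda(\alpha)x$ has no terms $t^{-1},\dots,t^{-a}$. Hence solutions correspond bijectively to vectors of norm less than $1$ in the lattice $\mathsf Du_\alpha\F[t]^\nu$.

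For a subspace $Y\subset\F(t)^\nu$, apply $\mathsf Du_\xi$ to a basis of $Y\cap\F[t]^\nu$ and call the exterior product $F_Y(\xi)$. Its coordinates are polynomials in $\xi$ of degree at most $\nu$. Put $\ell(Y)=\log_q|F_Y(\alpha)|$, with $\ell(0)=0$. We use two standard facts from the geometry of numbers over function fields (see \cite{Ma}). First,
\[
\ell(Y\cap Y')+\ell(Y+Y')\le\ell(Y)+\ell(Y').
\]
Second, every lattice has a basis $(b_j)$ with $|\sum v_jb_j|=\max|v_j||b_j|$ for all coefficients $v_j$. Taking the span of the $b_j$ of norm less than $1$, we see that the dimension of the solution space equals $-\ell(Y)$ for some $Y$.

\smallskip\noindent\emph{Step 2: every $F_Y$ has a coefficient of absolute value at least $1$.}
Let $\xi$ be a tuple of indeterminates. Let $P$ be the projection on the $n_2$ expression coordinates, and $P'$ the projection on the non-terminal ones. With dimensions taken over $\F(t)(\xi)$, put
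\[
\wt(Y)=-k\dim Y+(2k-L)\dim Pu_\xi Y+L\dim P'u_\xi Y .
\]
Choosing coordinates greedily by decreasing weight gives a non-zero Pl\"ucker coordinate of $u_\xi Y$ of total weight $\wt(Y)$. The corresponding coordinate of $F_Y$ is $t^{\wt(Y)}$ times a non-zero element of $\F[t][\xi]$. It thus suffices to prove that $\wt\ge0$.

The function $\wt$ is submodular, so it has a unique largest minimizer $Y$. It is invariant under $u_\beta$ for $\beta\in\F^d$ and under $(x,z)\mapsto(x,tz)$, as the substitutions $\xi\mapsto\xi+\beta$ and $\xi\mapsto\xi/t$ show. So these maps preserve $Y$. Hence $Y=Y_1\oplus Y_2$ with $\Lambda_iY_1\subset Y_2$ for all $i$, and
\[
\wt(Y)=k(\dim Y_2-\dim Y_1)-L\dim Y_3,
\]
where $Y_3$ is the space of vectors of $Y_2$ supported on terminal coordinates.

Take a finite quotient of the free group in which the elements of $\mathcal A$ remain distinct, and let $\mathcal R$ be its group algebra over $\F(t)$. Read the expressions $e$ in $\mathcal R$. The map $x\mapsto e$ is injective, and it sends $Y_1\otimes\mathcal R$ into $Y_2\otimes\mathcal R$. Thus $\dim Y_2\ge\dim Y_1$. If the inequality is strict, then $\wt(Y)\ge k-L|\mathcal A|\ge0$. Otherwise the map is onto $Y_2\otimes\mathcal R$. For $z\in Y_3$, a preimage of $z\otimes1$ then has $x_{w,1}=z_ww$ and $\sum_wz_ww=0$, so $z=0$. In this case $\wt(Y)=0$.

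\smallskip\noindent\emph{Step 3: non-divergence.}
For a ball $\mathsf B=\beta+t^{-j}\mathcal O^d$, let $\|F\|_{\mathsf B}$ be the largest absolute value of a coefficient of $F(\beta+t^{-j}\xi)$. It does not depend on the choice of the centre $\beta$. Suppose that $\deg F\le\nu$. Along the nested balls around $\alpha$, these norms decrease to $|F(\alpha)|$, by a factor of at most $q^\nu$ at each step. Moreover, for $\tau>0$ and $\alpha$ uniform in $\mathsf B$,
\begin{equation}\label{e:remez}
\Prob\big(|F(\alpha)|<q^{-d\nu\tau}\|F\|_{\mathsf B}\big)\le d\nu q^{-\tau}.
\end{equation}
To see this, rescale to $\mathsf B=\mathcal O^d$. For a scalar polynomial in one variable, $|F(\alpha)|/\|F\|_{\mathcal O}$ is the product of $|\alpha-\zeta|$ over the roots with $|\zeta|\le1$. Each factor is below $q^{-\tau}$ with probability at most $q^{-\tau}$. In general, substitute one variable at a time, following a coefficient of largest norm.

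We build a chain of subspaces, starting with the zero subspace alone. A \emph{candidate} is a subspace outside the chain that is comparable with all its members. Stage $i\ge0$ begins at a ball around $\alpha$ on which all candidates have $\|F_Y\|\ge q^{-i\nu}$. By Step 2, stage $0$ can begin at $\mathcal O^d$. Shrink the ball until some candidate has $\|F_Y\|<q^{-i\nu}$. Add one such candidate to the chain by a fixed rule, and begin stage $i+1$ at this ball. If no such candidate ever appears, stop.

At most $\nu$ subspaces are added. Given the ball at which a subspace is added, $\alpha$ is uniform in that ball. Put $\Theta=\nu^2+d\nu\tau$. By \eqref{e:remez}, except with probability $d\nu^2q^{-\tau}$, all members of the final chain have $-\Theta\le\ell\le0$. All remaining candidates have $\ell\ge-\Theta$. Write the chain as $0=X_0\subset\dots\subset X_j$, and put $X_{j+1}=\F(t)^\nu$. For any $Y$ and $i\le j$,
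\[
\ell(Y\cap X_{i+1})-\ell(Y\cap X_i)\ge\ell\big((Y\cap X_{i+1})+X_i\big)-\ell(X_i)\ge-\Theta .
\]
Summing over $i$ gives $-\ell(Y)\le(\nu+1)\Theta$.

For $\tau=k^{0.3}$ this is at most $k^{0.9}$. Conditioning on invertibility costs a factor $2^d$, and there are $\exp(O(k^{0.28}\log k))$ pairs $(\mathcal A,L)$. The union bound completes the proof.
\qed\end{proof}

\paragraph{Balanced families.}
A set $J\subset\Omega^2$ is \emph{balanced} if both its projections have at most $\Delta_0$ elements and, as a bipartite graph, it has maximum degree at most $\Delta_1$. A set $I\subset\Omega^2\times\Omega^2$ is \emph{balanced} if both its projections to $\Omega^2$ are balanced and, as a bipartite graph between them, it has maximum degree at most $\Delta_2$. Subsets of balanced sets are balanced.

\begin{lemma}\label{l:balanced}
Every $\mathcal X\subset\Omega^4$ with $\pi^4(\mathcal X)\ge k^{-1/50}$ contains a balanced set of size $s_*=\lceil2^{-17}\Delta_0\Delta_1\Delta_2\rceil$.
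\end{lemma}

\begin{proof}
Let $\beta=\pi^4(\mathcal X)$. Consider the projections on the six sets of coordinates $P=1,2,3,4,12,34$. As long as some non-empty fibre, over a point $a_P$, has measure less than $\beta\pi^{|P|}(a_P)/12$, delete it. This removes measure at most $\beta/2$. Let $\theta$ be $\pi^4$ conditioned on what remains. All its marginals satisfy $\theta_P\le2\pi^{|P|}/\beta$, and the six marginals above satisfy $\theta_P\ge\pi^{|P|}/12$ on their supports. So for disjoint $P,P'$ among the six,
\begin{equation}\label{e:ratio}
\theta_{P\cup P'}\le(288/\beta)\,\theta_P\,\theta_{P'} .
\end{equation}

Put $s_0=\Delta_0/40$, $s_1=s_0\Delta_1/40$ and $s_2=s_1\Delta_2/40$. We make the following selections with independent coins.
\begin{itemize}
\item In coordinate $i$, select the layer $a_i$ with probability $s_0\theta_i(a_i)$.
\item Select a pair $(a_1,a_2)$ of selected layers with probability $s_1\theta_{12}/(s_0^2\theta_1\theta_2)$. Do the same for pairs $(a_3,a_4)$.
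\item Select a quadruple made of two selected pairs with probability $s_2\theta/(s_1^2\theta_{12}\theta_{34})$.
\end{itemize}
These numbers are at most $1$ by \eqref{e:atoms} and \eqref{e:ratio}, since $s_1/s_0^2$ and $s_2/s_1^2$ are $O(k^{-0.03})$. A quadruple $a$ is selected with probability $s_2\theta(a)$.

Condition on $a$ being selected. The expected number of other selected layers in coordinate $i$ is at most $s_0$. The expected number of other selected pairs through $a_i$ is at most $s_1/s_0$. The expected number of other selected quadruples through $(a_1,a_2)$ is at most
\[
\frac{s_2}{s_1}\Big(1+\frac{\theta_{123}}{s_0\theta_{12}\theta_3}(a)+\frac{\theta_{124}}{s_0\theta_{12}\theta_4}(a)\Big)=(1+o(1))\frac{s_2}{s_1}.
\]
Here the last two terms count the quadruples that also share $a_3$ or $a_4$. The same bound holds for $(a_3,a_4)$.

With the contribution of $a$ included, each of these ten counts has expectation at most $1/20$ of the corresponding $\Delta_0$, $\Delta_1$ or $\Delta_2$. Keep $a$ if no count exceeds its $\Delta_j$. By Markov's inequality, this has conditional probability at least $1/2$. The kept quadruples form a balanced set of expected size at least $s_2/2\ge s_*$.
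\qed\end{proof}

\paragraph{Two layers.}
For $J\subset\Omega^2$, a Toeplitz matrix $S$ and a uniform $u\in V$, put
\[
\Phi(J,S)=\E_u\,q^{\df_{2D}((wSw'u)_{(w,w')\in J})}=\sum_{c\in B_{2D}^J}q^{-\rank\sum c_{ww'}(Z)wSw'} .
\]

\begin{lemma}\label{l:two}
Fix base matrices that satisfy the conclusion of Lemma~\ref{l:lattice}. All but a fraction $q^{-\sqrt k}$ of the Toeplitz matrices $S$ satisfy $\Phi(J,S)\le q^{2^{-25}\Sigma}$ for every balanced $J$.
\end{lemma}

\begin{proof}
Fix $J$. Put $K=2^{30}$, $D_0=4K\Delta_1D$ and $L=4KD_0$. Then $\Delta_0L=2^{67}\Sigma\le k$. Let
\[
P_c(S)=\sum_{(w,w')\in J}w\,c_{ww'}(Z)\,S\,w',\qquad\Psi(S)=\sum_{c\in B_{2D}^J}q^{-\rank P_c(S)} .
\]
By Lemma~\ref{l:basic}(a), moving the polynomials across the layers $w$ changes the rank by at most $4rD\Delta_0=o(k)$. So $\Phi(J,S)\le q^{o(k)}\Psi(S)$.

For $1\le i\le K$, let $\mathcal E_i$ be the span of the $C_j$ with $3iD_0\le j<(3i+1)D_0$. Take any non-zero $E_i\in\mathcal E_i$. We claim that for all $c^1,\dots,c^K\in B_{2D}^J$,
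\begin{equation}\label{e:bands}
\rank\sum_iP_{c^i}(E_i)\ge D_0\max_i\rk c^i-2k^{0.9}.
\end{equation}
The matrices $M_{ww'}=\sum_ic^i_{ww'}(Z)E_i$ lie in $B_L\otimes B_L$, and no reduction modulo $t^k$ occurs in them. Fix $i$, and keep only the coefficients of $t^a\otimes t^b$ with $b<D_0$ and $(3i-1)D_0\le a<(3i+2)D_0$. Since $2D\le D_0$, this retains the whole of the $i$-th summand in these columns, and nothing from the other summands. Write $E_i=\sum e_jC_j$ and $e(t)=\sum e_jt^j\ne0$. The column $(w',b)$ of the resulting submatrix of $(M_{ww'})$ is the tuple of polynomials $(t^{-b}e\,c^i_{ww'})_w$. So its rank is at least $D_0\rk c^i$. Lemma~\ref{l:basic}(b) and Lemma~\ref{l:lattice} now give \eqref{e:bands}.

By subadditivity of the rank,
\[
\prod_{i=1}^K\Psi(S+E_i)\le\sum_{c^1,\dots,c^K}q^{-\rank\sum_iP_{c^i}(S+E_i)} .
\]
By Lemma~\ref{l:basic}(c), the summand is an average of characters of $(c^1,\dots,c^K)$. So its sum over a coset of a subspace is at most its sum over the subspace. (This positivity is familiar from the theory of analytic rank \cite{Lo}.) We apply this to the subspace $\sum_ic^i=0$. It has $q^{2D|J|}\le q^{16\Sigma}$ cosets, and on it the matrix $S$ cancels. Since $D_0\max_i\rk c^i\ge4\Delta_1D\sum_i\rk c^i$, inequality \eqref{e:bands} and Lemma~\ref{l:basic}(d) give
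\[
\prod_{i=1}^K\Psi(S+E_i)\le q^{16\Sigma+2k^{0.9}}\Big(\sum_cq^{-4\Delta_1D\rk c}\Big)^K\le q^{16\Sigma+o(k)} .
\]
Therefore $\Phi(J,S+E_i)\le q^{2^{-26}\Sigma+o(k)}\le q^{2^{-25}\Sigma}$ for some $i$.

Call $S$ exceptional if $\Phi(J,S)>q^{2^{-25}\Sigma}$. Since the non-zero $E_i$ were arbitrary, each exceptional $S$ is, for some $i$, the only exceptional point of $S+\mathcal E_i$. So the exceptional matrices have density at most $Kq^{-D_0}$. Finally, $D_0\ge k^{0.7}$, and there are only $\exp(O(k^{0.53}\log k))$ balanced sets $J$.
\qed\end{proof}

\paragraph{Four layers.}
The middle factor $S_2S_3^{-1}S_4$ is handled by the following deterministic inequality.

\begin{lemma}\label{l:bilinear}
Let $G$ be the inverse of a Toeplitz matrix, and let $z=(z_a)$ and $z'=(z'_a)$ be families of vectors indexed by a set $J$. The bilinear form $\mathcal Q(S,S')=\sum_a\langle Sz_a,GS'z'_a\rangle$ on pairs of Toeplitz matrices satisfies
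\[
2\rank\mathcal Q\ge|J|D-D-\df_D(z)-\df_D(z').
\]
\end{lemma}

\begin{proof}
Take $\Gamma,x,f$ from Lemma~\ref{l:bez}. By \eqref{e:symbol}, the matrix of $\mathcal Q$ is the coefficient matrix of the polynomial $\Gamma(s,t)\sum_az_a(s)z'_a(t)$. Multiply this polynomial by $t^D-s^D$ and reduce modulo $f(s)$. This at most doubles the rank. By \eqref{e:bez}, the result is
\[
x(s)f(t)\sum_{a\in J}\sum_{j<D}s^jz_a(s)\cdot t^{D-1-j}z'_a(t).
\]
The factor $x(s)$ is a unit modulo $f(s)$, and multiplication by $f(t)$ is injective. So these two factors do not affect the rank. The linear relations among the $|J|D$ polynomials $t^jz'_a$ form a space of dimension at most $\df_D(z')$. A relation among the $s^jz_a$ modulo $f$ reads $\sum_av_az_a=fv$ with $v\in B_D$. So these relations form a space of dimension at most $D+\df_D(z)$. The argument of Lemma~\ref{l:basic}(b) concludes the proof.
\qed\end{proof}

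We now prove the proposition. Fix the base matrices and $S_1,S_5$ so that the conclusions of Lemmas~\ref{l:lattice} and~\ref{l:two} hold. This excludes probability at most $q^{-k^{0.29}}+4q^{-\sqrt k}$. Fix also all other matrices except $S_2,S_4,T$.

Let $I$ be balanced of size $s_*$, with projections $J$ and $J'$. For $a=(w_1,w_2)\in J$ and $b=(w_3,w_4)\in J'$, put $g_a=w_1S_1w_2$ and $g'_b=w_3S_5w_4$. Put $R=S_2S_3^{-1}S_4$. For $c\in B_m^I$, define
\[
Q_c=\sum_{(a,b)\in I}g_aR\,c_{ab}(Z)\,g'_b,\qquad
Q'_c=\sum_{(a,b)\in I}g_aR\,g'_b\,h\,c_{ab}(Z).
\]
By Lemma~\ref{l:basic}(a) for row spaces, $\rank(Q'_c-Q_ch)\le16rm|J'|=o(k)$.

Suppose for a moment that $S_2,S_4$ are uniform among all Toeplitz matrices. For independent uniform $y,u\in V$, put
\[
z_a=g_a^\dagger y,\qquad z''_b=g'_bu,\qquad z'_a=\sum_bc_{ab}(Z)z''_b .
\]
Then $\langle y,Q_cu\rangle=\mathcal Q(S_2,S_4)$, with $\mathcal Q$ as in Lemma~\ref{l:bilinear} for $G=S_3^{-1}$. The map $v\mapsto vc$ from $B_D^J$ to $B_{2D}^{J'}$ has rank at least $D\rk c$. Hence
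\[
\df_D(z')\le(|J|-\rk c)D+\df_{2D}(z''),
\]
and Lemma~\ref{l:bilinear} gives
\[
2\rank\mathcal Q\ge D\rk c-D-\df_{2D}(z)-\df_{2D}(z'').
\]
Apply Lemma~\ref{l:two} to $J'$ and to the reversal of $J$. It shows that $q^{\df_{2D}(z)}$ and $q^{\df_{2D}(z'')}$ have expectation at most $q^{2^{-25}\Sigma}$. Averaging $\psi(\langle y,Q_cu\rangle)$ in two orders and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{e:perc}
\E_{S_2,S_4}\,q^{-\rank Q_c}=\E_{y,u}\,q^{-\rank\mathcal Q}\le q^{2^{-25}\Sigma+D/2-(D/2)\rk c}.
\end{equation}
For invertible $S_2,S_4$, the upper bound holds with an extra factor $4$.

Let $\kappa_I=\kappa\big((g_aRg'_bhT^{-1}B_m)_{(a,b)\in I}\big)$, and let $(x,y)$ now be the pair attached to $T$ in Lemma~\ref{l:bez}. By that lemma,
\[
q^{\kappa_I}\le\#\{(c,c'):\ Q'_cx+Q'_{c'}y=0\}.
\]
The pair $(x,y)$ is independent of the matrices $Q'_c$. By injectivity, its law is at most $2q$ times the uniform law on $V^2$. So the equation above holds with probability at most $2q\cdot q^{-\max(\rank Q'_c,\,\rank Q'_{c'})}$ over $T$. We apply \eqref{e:perc} to whichever of $c,c'$ has the larger rank over $\F(t)$. Since $D/4=2\Delta_2m$, Lemma~\ref{l:basic}(d) gives
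\[
\E\,q^{\kappa_I}\le q^{2^{-25}\Sigma+o(k)}\Big(\sum_cq^{-(D/4)\rk c}\Big)^2\le q^{2^{-25}\Sigma+o(k)}\le q^{s_*m/64},
\]
where we used $s_*m\ge2^{-17}\Sigma$. There are at most $k^{20s_*}\le q^{s_*m/64}$ sets $I$. By Markov's inequality, except with probability $q^{-s_*m/32}$, all of them satisfy
\begin{equation}\label{e:kappa}
\kappa_I<s_*m/16 .
\end{equation}
The total excluded probability is less than $q^{-k^{1/4}}$.

Assume \eqref{e:kappa}, and suppose that some $W$ violates the proposition. By Lemma~\ref{l:balanced}, there is a balanced $I$ of size $s_*$ all of whose subspaces meet $W$ in dimension greater than $m/8$. Their sum has dimension at most $\varepsilon k+7s_*m/8$. Since $\varepsilon k\le s_*m/16$, this contradicts \eqref{e:kappa}. \qed

\subsection{Proof of Proposition~\ref{p:block}}\label{s:p2}

Call two tuples of invertible Toeplitz matrices \emph{equivalent} if they differ only in $R_0$, and there by an element of the span of $C_0,\dots,C_{m-1}$. Let $\mathbf T$ be our random tuple, and let $\mathbf T'$ be uniform in its class. Put $E=R_0'-R_0\in B_m\otimes B_m$. The rank of $\sum e_jC_j\ne0$ is one more than the largest $j$ with $e_j\ne0$. So at most $q^{3m/4}$ values of $E$ have rank below $3m/4$. Summing over the $q^{2k-1-m}$ cosets that can contain $R_0$, we get
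\begin{equation}\label{e:rankE}
\Prob(\rank E<3m/4)\le\frac{q^{2k-1-m}\,q^{3m/4}}{(1-1/q)\,q^{2k-1}}\le2q^{-m/4}.
\end{equation}

\paragraph{Reduction to a pair of tuples.}
Let $\mathcal M=\E_b\,U_{b(\mathbf T)}\otimes U_{b(\mathbf T')}$, where $\otimes$ is here the Kronecker product. For each tuple $\mathbf T$, choose a real matrix $X_{\mathbf T}$ with $\|X_{\mathbf T}\|_{2p/(2p-1)}=1$ and $\tr(MX_{\mathbf T})=\|M\|_{2p}$. Put $\phi_{\mathbf T}(b)=\tr(U_{b(\mathbf T)}X_{\mathbf T})$. Given their class, $\mathbf T$ and $\mathbf T'$ are independent and identically distributed. The Cauchy--Schwarz and H\"older inequalities therefore give
\begin{equation}\label{e:pair}
(\E\|M\|_{2p})^2\le\E\,\phi_{\mathbf T}(b)\phi_{\mathbf T'}(b)=\E\tr\big(\mathcal M(X_{\mathbf T}\otimes X_{\mathbf T'})\big)\le\E\|\mathcal M\|_{2p}.
\end{equation}

Let $\omega=b_1b_2^{-1}b_3\cdots b_{2p}^{-1}$ be a product of independent blocks. We have $\tr U_T=q^{-\rank(T-1)}$ for every $T\in GL(V)$. Hence
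\begin{equation}\label{e:trace}
\begin{split}
\|\mathcal M\|_{2p}^{2p}&=\E_\omega\,q^{-\rank(\omega(\mathbf T)-1)-\rank(\omega(\mathbf T')-1)}\\
&\le\E_\omega\,q^{-\rank(\omega(\mathbf T)-\omega(\mathbf T'))}.
\end{split}
\end{equation}

\paragraph{The rank of the difference.}
Put $R=R_1R_0^{-1}R_2$ and write
\[
\omega=G_0\,R\,G_1\,R^{-1}G_2\,R\cdots R^{-1}G_{2p}.
\]
The words $G_j$ are independent and do not involve $R_0$. For $0<j<2p$, the word $G_j$ has the form $g'\tilde g'^{-1}$ if $j$ is odd and $\tilde g^{-1}g$ if $j$ is even. Here a tilde marks an independent copy of an address. Telescoping over the $2p$ occurrences of $R^{\pm1}$ gives
\[
\omega(\mathbf T)-\omega(\mathbf T')=\sum_{j=1}^{2p}\omega_{<j}\,M_j\,\omega_{>j}.
\]
The prefix $\omega_{<j}$ ends with $G_{j-1}$ and is evaluated at $\mathbf T$. The suffix $\omega_{>j}$ begins with $G_j$ and is evaluated at $\mathbf T'$. For odd $j$ we have $M_j=R_1R_0^{-1}E(R_0')^{-1}R_2$, and for even $j$ we have $M_j=-R_2^{-1}ER_1^{-1}$. Since the image of $E$ lies in $B_m$, we have $(R_0')^{-1}B_m=R_0^{-1}B_m$. So $M_j\in X_j\otimes Y_j$, where
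\[
(X_j,Y_j)=\begin{cases}(R_1R_0^{-1}B_m,\ R_2R_0^{-1}B_m)&\text{if $j$ is odd},\\ (R_2^{-1}B_m,\ R_1^{-1}B_m)&\text{if $j$ is even}.\end{cases}
\]

Call $\mathbf T$ \emph{good} if the conclusion of Proposition~\ref{p:design} holds in the following four cases, for all values of $\tilde g$ and $\tilde g'$.
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
subspace to control & address & $h$ & $T$\\ \hline
$G_{j-1}X_j$, $j$ odd & $g$ & $R_1$ & $R_0$\\
$G_{j-1}X_j$, $j$ even & $g'$ & $\tilde g'^{-1}$ & $R_2$\\
$G_j^\dagger Y_j$, $j$ odd & $g'^\dagger$ & $R_2$ & $R_0$\\
$G_j^\dagger Y_j$, $j$ even & $g^\dagger$ & $(\tilde g^\dagger)^{-1}$ & $R_1$\\ \hline
\end{tabular}
\end{center}
By \eqref{e:atoms}, $\mathbf T$ is good except with probability $(2k^{20}+2)q^{-k^{1/4}}$.

Fix a good $\mathbf T$, and fix $\mathbf T'$ with $\rank E\ge3m/4$. We have
\[
\kappa\big((\omega_{<j}X_j)_j\big)=\sum_{j=2}^{2p}\dim\Big(\omega_{<j}X_j\cap\sum_{i<j}\omega_{<i}X_i\Big).
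\]
The $j$-th term equals $\dim(G_{j-1}X_j\cap W)$ for a subspace $W$ of dimension at most $2pm\le\varepsilon k$. This subspace and all the earlier terms are determined by $G_0,\dots,G_{j-2}$. Condition on these words and on the address with a tilde in $G_{j-1}$; for odd $j$, replace $W$ by $\tilde gW$. By the first two rows of the table, the $j$-th term exceeds $m/8$ with conditional probability at most $k^{-1/50}$.

The probability that at least $p/4$ terms exceed $m/8$ is therefore at most $4^pk^{-p/200}$. Outside this event,
\[
\kappa\big((\omega_{<j}X_j)_j\big)\le2p\cdot\frac m8+\frac p4\cdot m=\frac{pm}2 .
\]
Revealing the $G_j$ from right to left and using the last two rows gives the same statement for $\kappa((\omega_{>j}^\dagger Y_j)_j)$. When both bounds hold, Lemma~\ref{l:basic}(b) gives
\[
\rank\big(\omega(\mathbf T)-\omega(\mathbf T')\big)\ge2p\cdot\frac{3m}4-pm=\frac{pm}2 .
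\]
By \eqref{e:trace},
\[
\|\mathcal M\|_{2p}^{2p}\le q^{-pm/2}+2\cdot4^pk^{-p/200}\le k^{-p/250},
\]
that is, $\|\mathcal M\|_{2p}\le k^{-1/500}$. For all other pairs of tuples we use $\|\mathcal M\|_{2p}\le1$. With \eqref{e:rankE} and \eqref{e:pair}, this proves the proposition. \qed

\subsection{Proof of Proposition~\ref{p:few}}\label{s:p3}

A block uses each marked letter once, while a typical walk of the same length uses all letters equally often. The next lemma compares the two on non-negative vectors. We write $(\cdot,\cdot)$ for the Euclidean inner product.

\begin{lemma}\label{l:colour}
There is an absolute constant $C_*$ with the following property. Let $U_1,\dots,U_d$ be permutation matrices, and let $f,f'$ be non-negative unit vectors with
\[
\rho=\frac1d\sum_i(U_if,f')\ge C_*/\sqrt d .
\]
Let $\ell$ be odd, and let $(\chi_1,\dots,\chi_\ell)$ be a sequence of colours in $\{0,\dots,13\}$ made of at most $21$ constant runs. Colour $1,\dots,d$ independently and uniformly. With probability at least $1/2$,
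\[
d^{-\ell}\sum\big(f,\,U_{i_1}^{-1}U_{i_2}\cdots U_{i_\ell}^{-1}f'\big)\ge(\rho/C_*)^\ell,
\]
where the sum is over the sequences in which each $i_j$ has colour $\chi_j$.
\end{lemma}

\begin{proof}
Consider the bipartite graph in which a left vertex $x$ is joined to its image under $U_i$ by an edge labelled $i$. The edges at a vertex have distinct labels. Let $\varphi$ be $f$ on the left and $f'$ on the right. Give an edge $e=vv'$ the mass $\theta(e)=\varphi(v)\varphi(v')/(d\rho)$, so that the total mass is $1$. Let $\theta(v)$ be the mass of the edges at $v$, and $\theta_\chi(v)$ the mass of those of colour $\chi$.

Call $v$ \emph{poor} if $\theta_\chi(v)<\theta(v)/28$ for some $\chi$. By Chebyshev's inequality, this has probability at most $28^2\sum_{e\ni v}\theta(e)^2/\theta(v)^2$. It is thus also at most the square root of this number. By the Cauchy--Schwarz inequality on each side,
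\[
\E\sum_{v\text{ poor}}\theta(v)\le28\sum_v\Big(\sum_{e\ni v}\theta(e)^2\Big)^{1/2}\le\frac{56}{\rho\sqrt d}.
\]
So with probability at least $1/2$, the poor vertices have total mass at most $112/C_*$. Fix such a colouring.

Run a walk $v_0,\dots,v_\ell$ from a left vertex with law $\theta$. Step $j$ follows an edge $e_j$ of colour $\chi_j$ with probability $\theta(e_j)/\theta_{\chi_j}(v_{j-1})$. The walk is killed if it begins a run at a poor vertex. A step of colour $\chi$ carries the measure $\theta_\chi$ on one side to $\theta_\chi$ on the other. By induction, during the $a$-th run, of colour $\chi$, the surviving walk is at $v$ with probability at most $28^a\theta_\chi(v)\le28^a\theta(v)$.

Hence, if $C_*$ is large, the walk is killed with probability at most $1/4$. Moreover, each of the ratios
\[
\zeta_j=\varphi(v_j)^2/\theta_{\chi_{j+1}}(v_j)\qquad(0<j<\ell),
\]
set to $0$ for killed walks, has expectation at most $28^{21}$. So with probability at least $1/2$, the walk survives and $\sum\zeta_j\le4\cdot28^{21}\ell$. In that case $\prod\zeta_j\le C^\ell$ with $C=\exp(4\cdot28^{21})$. Each such path has probability
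\[
\theta(v_0)\prod_{j=1}^\ell\frac{\theta(e_j)}{\theta_{\chi_j}(v_{j-1})}
\le\frac{28f(v_0)f'(v_\ell)}{(d\rho)^\ell}\prod_{0<j<\ell}\zeta_j
\le28\Big(\frac C{d\rho}\Big)^\ell f(v_0)f'(v_\ell).
\]
Summing over these paths proves the lemma when $C_*\ge56C$.
\qed\end{proof}

As in the work of Arora, Barak and Steurer \cite{ABS}, we obtain non-negative test vectors from a high power of the walk. Put $j=pr$ and $\rho_0=d^{-\eta}$. For $d_1$ large, we have $C_*/\sqrt d\le\rho_0\le1/C_*$. Suppose that the matrices satisfy $\|A\|_{4j}\ge\rho_0$, and put
\[
F=\frac{(A^*A)^j}{\|(A^*A)^j\|_2},\qquad F'=\frac{AF}{\|AF\|_2}.
\]
These matrices have non-negative entries, and
\[
\|F\|_\infty\le\rho_0^{-2j},\qquad\|AF\|_2^2=\|A\|_{4j+2}^{4j+2}\big/\|A\|_{4j}^{4j}\ge\rho_0^2 .
\]
View $N^{-1/2}F$ and $N^{-1/2}F'$ as unit vectors on $V\times V$, with the $T_i$ acting on the first coordinate. We apply Lemma~\ref{l:colour} to the pattern of a block: the eight layers have colour $0$, and the marked letters have colours $1,\dots,13$.

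Call a colouring \emph{proper} if every colour has at least $d/28$ letters. This has probability at least $3/4$. For a proper colouring, take the letters of colour $0$ as base letters. Let $\bar M$ be the average of $M$ over all choices of one marked letter of each other colour. Thus $\bar M$ is the average of the at most $d^\ell$ products in Lemma~\ref{l:colour}, where $\ell=8r+13\le9r$. With probability at least $1/4$, the colouring is proper and
\[
\rho_0^{18r}\le\tr(F^*\bar MF')\le\|\bar M\|_{2p}\|F\|_{2p/(p-1)}\le\|\bar M\|_{2p}\|F\|_\infty^{1/p}\le\|\bar M\|_{2p}\,\rho_0^{-2r}.
\]
In that case $\|\bar M\|_{2p}\ge d^{-20\eta r}\ge k^{-100\eta}$.

On the other hand, for each fixed proper colouring, Proposition~\ref{p:block} and the triangle inequality give $\E\|\bar M\|_{2p}\le2k^{-1/1000}$. The colouring is independent of the matrices, so
\[
\Prob\big(\|A\|_{4j}\ge\rho_0\big)\le8k^{100\eta-1/1000}\le k^{-1/2000}.
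\]
If $\|A\|_{4j}<\rho_0$, then the number of singular values above $d^{-\eta/2}$ is at most
\[
Nd^{-2\eta pr}\le Nk^{-8\eta p}\le N^{1-\gamma},
\]
because $p\log_qk\ge\varepsilon k/6000$. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{s:pt}

It remains to remove the few large singular values. For quasirandom groups, this is done with the high multiplicity of eigenvalues \cite{SX,BG}. We have no such multiplicity. We use instead that one Toeplitz matrix scatters any fixed function.

\begin{lemma}\label{l:var}
Let $T$ be a uniform invertible Toeplitz matrix. For fixed $q$, uniformly over unit vectors $f,f'\in H$, we have $\E(U_Tf,f')^2\le N^{-1+o(1)}$.
\end{lemma}

\begin{proof}
Expand $f'(z)=N^{-1/2}\sum_{y\ne0}a_y\psi(\langle y,z\rangle)$, with $\sum|a_y|^2=1$. By \eqref{e:symbol},
\[
(U_Tf,f')=\sum_xf(x)f'(Tx)=N^{-1/2}\sum_{z\ne0}\psi(\sigma(z))\sum_{xy=z}f(x)a_y .
\]
For uniform $\sigma$, the functions $\psi(\sigma(z))$ are orthonormal. So the second moment is at most $2/N$ times the largest number of factorizations $z=xy$ of a non-zero $z\in B_{2k-1}$. Separate the irreducible factors of degree at most $j$ from the others. This bounds the number of factorizations by $q(2k)^{q^{j+1}}2^{2k/j}$ for every $j$, hence by $N^{o(1)}$.
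\qed\end{proof}

We use two inequalities of Tropp \cite[Theorems 1.1 and 1.3]{Tr}. Let $X_1,\dots,X_j$ be independent real symmetric matrices of dimension at most $N'$.
\begin{itemize}
\item If $0\preceq X_i\preceq1$ and $\|\sum\E X_i\|\le a\le x$, then $\Prob(\|\sum X_i\|\ge x)\le N'(ea/x)^x$.
\item If $\E X_i=0$ and $\|X_i\|\le2$, then $\Prob(\lambda_{\max}(\sum X_i)\ge x)\le N'e^{-x^2/(32j)}$.
\end{itemize}
All operators below are restricted to $H$. Since $d\le q^k$, bounded values of $k$ are absorbed by $C_q$. So are the values $d<d_0$ in the bound on $\E\lambda$. We may thus assume that $k$ is large and $d\ge d_0\ge2d_1$. There are three ranges.

\paragraph{The range $d\le k^{1/100}$.}
Let $P\subset\{1,\dots,d\}$ be a uniform subset of size $\lfloor d/2\rfloor$. Let $A_P$ and $A_{P^c}$ be the averages of the $U_{T_i}$ over $P$ and over its complement. Then
\begin{equation}\label{e:dec}
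A^*A=\frac1d+\frac{d-1}d\,\E_P\,A_P^*A_{P^c}.
\end{equation}
Fix $P$. Let $\Pi$ be the projection on the left singular vectors of $A_P$ whose singular values exceed $\rho_1=|P|^{-\eta/2}$. By Proposition~\ref{p:few}, $\Pi$ has rank at most $N^{1-\gamma}$, except with probability $k^{-1/2000}$. Condition on matrices $(T_i)_{i\in P}$ for which this holds.

For $i\notin P$, put $X_i=U_{T_i}^*\Pi U_{T_i}$. Summing Lemma~\ref{l:var} over an orthonormal basis of the image of $\Pi$ gives
\[
\Big\|\sum_{i\notin P}\E X_i\Big\|\le dN^{-\gamma+o(1)}\le N^{-\gamma/2}.
\]
By the first inequality of Tropp, $\|\sum X_i\|\le4/\gamma$, except with probability $1/N$. By convexity, $\|\Pi A_{P^c}\|^2\le\|\sum X_i\|/|P^c|$. Therefore, except with probability $2k^{-1/2000}$ in total,
\[
\|A_P^*A_{P^c}\|\le\rho_1+\|\Pi A_{P^c}\|\le\rho_1+\sqrt{8/(\gamma d)} .
\]
By Markov's inequality, except with probability $2k^{-1/4000}$, this bound fails for at most a fraction $k^{-1/4000}\le d^{-1/40}$ of the sets $P$. Then \eqref{e:dec} gives
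\[
\lambda^2\le\frac1d+\rho_1+\sqrt{\frac8{\gamma d}}+d^{-1/40}\le d^{-2\eta/5},
\]
provided that the absolute constant $d_0$ is large enough. In this range we thus have
\begin{equation}\label{e:first}
\Prob(\lambda>d^{-\eta/5})\le2k^{-1/4000},\qquad\E\lambda\le3d^{-\eta/5}.
\end{equation}

\paragraph{The range $k^{1/100}<d\le k^2$.}
The matrix $A$ is the average of the $A_P$ over the sets $P$ of size $\lfloor k^{1/100}\rfloor$. By \eqref{e:first} and the triangle inequality, $\E\lambda\le4k^{-\eta/500}\le4d^{-\eta/1000}$.

\paragraph{The range $k^2<d\le n$.}
Lemma~\ref{l:var} gives $\|\E U_T\|\le N^{-1/4}\le d^{-1/4}$. Apply the second inequality of Tropp to the matrices $\left(\begin{smallmatrix}0&Y_i\\Y_i^*&0\end{smallmatrix}\right)$ with $Y_i=U_{T_i}-\E U_T$. Since $k<\sqrt d$,
\[
\Prob\big(\|A-\E U_T\|\ge d^{-1/8}\big)\le2q^{\sqrt d}e^{-d^{3/4}/32}\le d^{-1/8}.
\]
Hence $\E\lambda\le3d^{-1/8}$.

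\smallskip
In the last two ranges, Markov's inequality gives
\[
\Prob(\lambda>d^{-\eta/2000})\le4d^{-\eta/2000}\le4k^{-\eta/200000}.
\]
Together with \eqref{e:first}, this proves both statements with $\delta=\eta/200000$. \qed

\section{Final comments}\label{s:final}

Over a fixed field, the Toeplitz model of \cite{CG} gives expanders of every sufficiently large constant degree. They are sampled with $O(d\log n)$ random bits on average, and the guarantee applies to graphs whose spectrum is far too large to compute.

The experiments of \cite{CG} suggest much more, namely $|\mu_2|\le\sqrt{2d-1}/d+o(1)$ even for small $d$. We do not prove this. Our exponent $\delta$ is far from $1/2$, and $d_0$ and $k_0(q)$ are so large that the theorem says nothing about the sizes tested there. We made no attempt to optimize the constants, but reaching the Ramanujan bound would need further ideas. Lemma~\ref{l:balanced} treats only rather dense sets of addresses, and the passage to a pair of tuples in \eqref{e:pair} loses a square root. The proof also sets aside $13$ marked letters, so it does not decide whether two or three Toeplitz matrices are enough.

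\end{document}
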